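# One-Step Backward Coupling on Countable Spaces: the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foss and Tweedie showed that coupling from the past is possible precisely for uniformly ergodic chains. Their construction starts from a minorization $P^m(x,\cdot)\ge\beta\varphi(\cdot)$ and updates $m$ steps at once. We study the cost of updating one step at a time. For $m\ge2$, every such chain on $N$ states has a representation by i.i.d. one-step random maps whose mean coalescence time is at most $C(m,\beta)N^{1-1/m}$. The bound also holds on countable spaces, with $N$ the size of any set of stationary mass at least $1-\beta/(4m)$. The exponent is optimal for every $m\ge2$: for each small $\varepsilon>0$ there are a constant $\beta>0$ and arbitrarily large chains on which every representation needs $N^{1-1/m-\varepsilon}$ steps. We deduce that there are chains with bounded mixing time for which a Markovian coupling of two copies takes $N^{1/2+o(1)}$ steps, while every one-step random map representation takes at least $N^{1-\varepsilon}$.

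*Keywords:* coupling from the past, stochastic recursive sequences, uniform ergodicity, coalescence time, Markovian coupling

*AMS Subject classification:* 60J10, 60J22, 65C05

## 1 Introduction

The coupling-from-the-past (CFTP) algorithm of Propp and Wilson [18] composes independent random maps, each of which performs one transition of a Markov chain from every state. When the composition becomes constant, its value is an exact draw from the invariant measure $\pi$. A transition law $P$ has many representations by random maps, and the number $T$ of maps needed depends on the choice. This paper asks how small $T$ can be made.

The basic existence result is Theorem 4.2 of Foss and Tweedie [6], which characterizes the availability of CFTP by uniform ergodicity. A uniformly ergodic chain satisfies

$$P^m(x,\cdot)\ge\beta\varphi(\cdot),\qquad x\in\mathsf X,\tag{1}$$

for some $m\ge1$, some $\beta>0$ and some probability measure $\varphi$. Foss and Tweedie apply the multigamma coupler of Murdoch and Green [16] to the skeleton $P^m$, and so obtain coalescence in at most $m/\beta$ steps on average. When $m\ge2$, however, their maps represent $P^m$. The construction gives neither a representation of $P$ itself nor a bound on how quickly one could coalesce.

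Later work has mostly widened the class of chains. Kendall [11] and Connor and Kendall [5] treat geometrically ergodic and tame chains by dominated CFTP, again with subsampling, and Whiteley and Lee [19] treat finite nonhomogeneous chains. Göbel, Liu, Manurangsi and Pappik [7] obtain fast perfect samplers from rapid mixing by methods other than coupling.

For one-step maps on a finite space, Grimmett and Holmes [8, 9] study which representations coalesce. The standard general choice moves different states independently. Oliveira [17] bounds its coalescence time, for reversible chains in continuous time, by a multiple of the largest mean hitting time. On $N$ states this choice needs order $N$ steps even when every row of $P$ is uniform. In the other direction, Kumar and Ramesh [13] and Burdzy and Kendall [3] give chains on which all co-adapted couplings of two copies are slower than convergence to $\pi$. We know of no earlier determination of the worst-case cost of the best representation under (1).

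We have two aims. The first is to construct fast one-step representations. In Section 3 we show that on a countable space, for $m\ge2$, condition (1) yields a representation of $P$ with

$$\mathsf E[T]\le C(m,\beta)\,N^{1-1/m},\tag{2}$$

where $N$ is the size of any set of stationary mass at least $1-\beta/(4m)$. In fact only the weaker condition

$$\|P^m(x,\cdot)-P^m(y,\cdot)\|_{TV}\le1-\beta,\qquad x,y\in\mathsf X,\tag{3}$$

is needed, where $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. Thus on countable spaces the theorem of Foss and Tweedie holds for the chain itself, with a sublinear bound on the running time.

The second aim, which takes most of the work, is to show that the exponent in (2) cannot be lowered for any $m\ge2$. Section 4 constructs the chains and Section 5 proves the lower bound. For $m=2$ a simple example matches (2) up to a constant. For $m\ge3$ we reach every exponent below $1-1/m$, with a constant $\beta$ that depends on the exponent but not on $N$.

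The lower bound uses the fact that a random map moves all states simultaneously. In Section 6 we show that, for $m\ge4$, this is essential: two copies of our chains can be coupled polynomially faster than any representation coalesces.

As in [6, 11], these are results about the existence of couplings. Our maps are defined in terms of $P$ and $\pi$, and $T$ counts transitions rather than computational work.

## 2 Random maps and vertical coupling

Except in Example 1, the state space $\mathsf X$ is finite or countable. A *representation* of $P$ is a measurable function $f:\mathsf X\times[0,1]\to\mathsf X$ such that $f(x,\xi)$ has law $P(x,\cdot)$ for every $x$ when $\xi$ is uniform. Given i.i.d. uniform variables $\xi_t$, $t\in\mathbb Z$, we write $F_t=f(\cdot,\xi_t)$. On a countable space every random map can be generated from one uniform variable, so we describe representations by describing the law of $F_0$.

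As in [18] and in the proof of [6, Theorem 4.2], the *vertical backward coupling time* is

$$T=\min\{t\ge0:\ F_{-1}\circ\cdots\circ F_{-t}\text{ is constant}\}.$$

It is *successful* if it is almost surely finite. Since the maps are i.i.d.,

$$\mathsf P(T\le t)=\mathsf P(F_{t-1}\circ\cdots\circ F_0\text{ is constant}),\tag{4}$$

so all our estimates can be made in forward time. By *step* $t$ we mean the transition from time $t$ to time $t+1$.

We use the standard fact that under (3) there is a unique invariant probability $\pi$, and

$$\|P^t(x,\cdot)-\pi\|_{TV}\le(1-\beta)^{\lfloor t/m\rfloor}.\tag{5}$$

Two elementary examples show why it matters whether one represents $P$ or $P^m$.

**Example 1: A walk on the torus.** Let the chain move on $\mathbb R^2/\mathbb Z^2$ by increments uniform on a circle of radius $1/4$. The sum of two increments has a density bounded below on a disc, so (1) holds for some $m$. But distinct translates of the circle meet in a finite set, so distinct rows of $P$ are mutually singular. Hence $\mathsf P(F_0(x)=F_0(y))=0$ for $x\ne y$ in every representation, and $T=\infty$ almost surely. A one-step theorem therefore needs some restriction on the space or on the kernel.

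**Example 2: Projective planes.** Let $\mathsf X$ consist of the $N=q^2+q+1$ one-dimensional subspaces of $\mathbb F_q^3$. Let $P(x,\cdot)$ be uniform on the $q+1$ states orthogonal to $x$. Any two states have a common orthogonal state, so

$$P^2(x,y)\ge(q+1)^{-2}\ge 3/(4N),$$

and (1) holds with $m=2$ and $\beta=3/4$. For distinct states the common orthogonal state is unique, so they merge in one step with probability at most $1/(q+1)$. Every representation therefore has $\mathsf E[T]\ge q+1>\sqrt N$.

## 3 Fast vertical coupling

**Theorem 3.1** *Let $\mathsf X$ be finite or countable, and suppose that (3) holds with $m\ge2$ and $0<\beta\le1$. Let $S$ be a set of $N<\infty$ states with $\pi(S)\ge1-\beta/(4m)$. Then $P$ has a representation for which*

$$\mathsf E[T]\le C(m,\beta)\,N^{1-1/m},$$

*where $C(m,\beta)$ depends only on $m$ and $\beta$.*

The idea is that a chain which forgets its starting point in $m$ steps must often make a transition that is fairly spread out relative to $\pi$. Such transitions can be routed through a short common list of states. In this section we put

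$$\alpha=\frac{\beta}{4m},\qquad L=\lceil N^{1-1/m}/\alpha\rceil,\qquad \tilde P(x,y)=\min\{P(x,y),L\pi(y)\}.$$

**Lemma 3.2** *We have $\sum_x\pi(x)\tilde P(x,\mathsf X)\ge2\alpha$.*

**Proof** Call a transition $(x,y)$ *steep* if $P(x,y)>L\pi(y)$. Let $X_0,\dots,X_m$ be a stationary chain, and let $p$ be the probability that $(X_0,X_1)$ is not steep. It suffices to show that $p\ge2\alpha$.

Put $S_0=\{y:\pi(y)\ge\alpha/N\}$. Then $\pi(S_0^c)\le\pi(S^c)+\alpha\le2\alpha$. If all $m$ transitions are steep and $X_1,\dots,X_{m-1}\in S_0$, then

$$P^m(X_0,X_m)\ge\prod_{i=1}^mP(X_{i-1},X_i)>N^{-(m-1)/m}L\pi(X_m)\ge\pi(X_m)/\alpha .$$

For each $x$, the set $B_x=\{y:P^m(x,y)>\pi(y)/\alpha\}$ has $\pi(B_x)\le\alpha$. By (5), $P^m(x,B_x)\le\alpha+1-\beta$. Hence

$$1\le mp+2(m-1)\alpha+\alpha+1-\beta .$$

Since $\beta=4m\alpha$, this gives $p\ge2\alpha$. $\square$

The next construction is rejection sampling with shared proposals, as in Kleinberg and Tardos [12] and Angel and Spinka [2], stopped after $L$ proposals.

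**Lemma 3.3** *There are a random map $G$ representing $P$ and a random set $H$ of at most $L$ states such that $\sum_x\pi(x)\mathsf P(G(x)\in H)\ge\alpha$.*

**Proof** Draw $Y_1,\dots,Y_L$ from $\pi$ and $V_1,\dots,V_L$ uniformly from $[0,1]$, all independently. Put $H=\{Y_1,\dots,Y_L\}$. Say that $x$ accepts $Y_i$ if $V_iL\pi(Y_i)\le P(x,Y_i)$.

Write $b=\tilde P(x,\mathsf X)$. The probability that $x$ accepts some proposal and that the first one accepted equals $y$ is

$$\frac{\tilde P(x,y)}L\sum_{i=0}^{L-1}(1-b/L)^i\le P(x,y).$$

Let $G(x)$ be the first accepted proposal. If there is none, draw $G(x)$ from the normalized remainder of $P(x,\cdot)$. Then $G$ represents $P$, and

$$\mathsf P(G(x)\in H)\ge1-(1-b/L)^L\ge b/2 .$$

Now apply Lemma 3.2. $\square$

Let $I$ denote the random map which moves distinct states independently according to $P$. Put

$$s_0=m\lceil\beta^{-1}\log(4/\alpha)\rceil,\qquad s=2s_0 .$$

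**Lemma 3.4** *Apply $s$ independent copies of $I$, followed by an independent copy of $G$, to a set of $k$ states. The expected decrease in its cardinality is at least*

$$\frac{\alpha^2}{64}(k-1)\min\{1,k/L\}.$$

**Proof** We first pass from total variation to a minorization; for comparisons of this kind see [1]. Let $\psi(y)=\inf_xP^s(x,y)$, so that $\psi\le\pi$. For $\pi(y)>0$ put $g_y(v)=\min\{1,P^{s_0}(v,y)/\pi(y)\}$. By (5), every row of $P^{s_0}$ is within $\alpha/4$ of $\pi$. Hence

$$P^s(x,y)\ge\pi(y)P^{s_0}g_y(x)\ge\pi(y)\{\pi(g_y)-\alpha/4\},$$

while

$$\sum_y\pi(y)\pi(g_y)=\sum_v\pi(v)\sum_y\min\{\pi(y),P^{s_0}(v,y)\}\ge1-\alpha/4 .$$

Thus $\psi(\mathsf X)\ge1-\alpha/2$. By Lemma 3.3, the random variable $\kappa=\psi(G^{-1}H)$ has mean at least $\alpha/2$.

Run $k$ independent chains from the given states for $s$ steps. Delete a chain when it meets a surviving chain of lower index. The survivors then evolve as the image of the initial set under copies of $I$. It therefore suffices to apply $G$ to the endpoints of all $k$ chains, deleted or not, and to count the indices $i$ whose image equals that of some lower index.

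Condition on $(G,H)$ and put $\rho(y)=\psi(G^{-1}\{y\})$. The $k$ images are independent, and each equals $y$ with probability at least $\rho(y)$. The points of $H$ with $\rho(y)\ge\kappa/(2L)$ have $\rho$-mass at least $\kappa/2$. Since $1-e^{-v}\ge\frac12\min\{1,v\}$ for $v\ge0$, index $i$ is counted with probability at least

$$\sum_y\rho(y)\big(1-e^{-(i-1)\rho(y)}\big)\ge\frac{\kappa^2}8\min\Big\{1,\frac{i-1}L\Big\}\ge\frac{\kappa^2}8\,\frac{i-1}k\min\Big\{1,\frac kL\Big\}.$$

Sum over $i\le k$ and use $\mathsf E[\kappa^2]\ge\alpha^2/4$. $\square$

**Proof of Theorem 3.1** We need one more family of maps, to bring the whole space into $S$. Put $h_j(x)=P^j(x,S)$, and for $1\le j\le m$ let

$$D_j(x)=\{y:h_{j-1}(y)\ge h_j(x)-\alpha\}.$$

Then $P(x,D_j(x))\ge\alpha$. This is clear if $h_j(x)\le\alpha$, and otherwise it follows from

$$h_j(x)=Ph_{j-1}(x)\le h_j(x)-\alpha+P(x,D_j(x)).$$

Define a random map $M_j$ by tossing a single coin with success probability $\alpha$. On success, each $x$ moves according to $P(x,\cdot)$ conditioned on $D_j(x)$. On failure, it moves according to the normalized remainder of $P(x,\cdot)$. This map represents $P$.

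By (5), $h_m(x)\ge\beta-\alpha>m\alpha$ for every $x$. Suppose that $M_m,\dots,M_1$ are applied in that order and all their coins succeed. Then every state arrives at a point where $h_0>0$, that is, in $S$.

Our representation is a mixture. At each step, independently, use $I$ with probability $1-1/s$, use $G$ with probability $1/(2s)$, and use each $M_j$ with probability $1/(2ms)$. Consider the image of $\mathsf X$ in forward time. By looking at consecutive blocks of $m$ steps, we see that it first has at most $N$ points after a time of mean at most $m(2ms/\alpha)^m$. Its cardinality never increases.

From then on use blocks of $s+1$ steps. A block consists of $s$ maps of type $I$ followed by one of type $G$ with probability at least $1/(8s)$. By Lemma 3.4, a block which starts with $k$ points loses on average at least

$$\Delta(k)=\frac{\alpha^2}{512s}(k-1)\min\{1,k/L\}$$

of them.

We finish with the drift argument of Karp, Upfal and Wigderson [10]. Let $\Psi(k)=\sum_{i=2}^k1/\Delta(i)$. As $\Delta$ is increasing, $\Psi(k)-\Psi(k')\ge(k-k')/\Delta(k)$ for $k\ge2$ and $k'\le k$. So $\Psi$ falls by at least one per block on average until a single point remains. The mean number of blocks is therefore at most

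$$\Psi(N)\le\frac{512s}{\alpha^2}\sum_{i=2}^N\Big(\frac1{i-1}+\frac L{i(i-1)}\Big).$$

By (4),

$$\mathsf E[T]\le m\Big(\frac{2ms}\alpha\Big)^m+\frac{512s(s+1)}{\alpha^2}(1+\log N+L).$$

Since $m\ge2$ we have $\log N\le2N^{1-1/m}$, and the theorem follows. $\square$

**Corollary 3.5** *A transition law on a countable space has a one-step representation with a successful vertical backward coupling time if and only if it is uniformly ergodic.*

**Proof** Necessity is part of [6, Theorem 4.2]. A uniformly ergodic chain satisfies (3) for some $m\ge2$ and $\beta>0$, and a finite set $S$ as in Theorem 3.1 always exists. $\square$

## 4 Random walks with a scrambled clock

We now construct chains for which Theorem 3.1 is nearly attained. Each is a random walk on an expanding graph, with jump times governed by a clock. The clock is designed so that two copies at different vertices seldom jump together, however they are coupled step by step. The difficulty is to arrange this while keeping $m$ and $\beta$ in (1) fixed.

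Fix $m\ge2$. Let $V=\{0,\dots,n-1\}$, whose elements we call *sites*, and put $d=n^{1/m}\log n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^V$.

**Lemma 4.1** *There is a constant $a\ge1$, depending only on $m$, such that for all large $n$ there is a stochastic matrix $Q$ on $V$ with the following properties.*

*(i) Every nonzero entry is at least $1/(2d)$, and $Q(x,v)>0$ if and only if $Q(v,x)>0$.*

*(ii) For all subprobability vectors $\nu,\nu'$,*

$$\|\nu Q\|^2\le\frac8n+\frac ad\|\nu\|^2,\qquad \langle\nu Q,\nu'\rangle\le\frac2n+\frac a{\sqrt d}\|\nu\|\,\|\nu'\| .$$

*(iii) All entries of $Q^j$ are at least $1/(an)$ when $j\ge m$, and at most $a/n$ when $j\ge2m$.*

**Proof** Let $A$ be the adjacency matrix of the random graph on $V$ in which edges occur independently with probability $p=d/n$. We show that simple random walk on this graph has the stated properties with probability tending to one. By the Chernoff bound we may assume that all degrees lie in $[d/2,2d]$, which gives (i).

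We use the following case of Lei and Rinaldo [14, Theorem 5.2]. There is an absolute constant $C_0$ such that, if $np\ge\log n$, the operator norm of $A-\mathsf EA$ is at most $C_0\sqrt{np}$ with probability at least $1-1/n$.

We may thus assume that $A/d=\Pi+B$, where all entries of $\Pi$ equal $1/n$ and $B$ has operator norm at most $C_1/\sqrt d$, with $C_1$ absolute. Entrywise $0\le Q\le2A/d$. Hence

$$\|\nu Q\|\le\frac2{\sqrt n}+\frac{2C_1}{\sqrt d}\|\nu\|,\qquad\langle\nu Q,\nu'\rangle\le\frac2n+\frac{2C_1}{\sqrt d}\|\nu\|\,\|\nu'\|,$$

and (ii) follows.

Iterating (ii) gives $\|Q^m(x,\cdot)\|^2\le17/n$ for large $n$. By reversibility $Q^m(v,x')\le4Q^m(x',v)$. The Cauchy–Schwarz inequality then gives $Q^{2m}(x,x')\le68/n$.

For the lower bound, fix $x,x'$. Choose disjoint sets $V_1,\dots,V_{m-1}$ of $\lfloor n/m\rfloor$ sites each, avoiding $x$ and $x'$. Let $b=\lfloor d/(8m)\rfloor$ and $\Gamma_0=\{x\}$.

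Suppose that $\Gamma_{i-1}$ has been chosen with $b^{i-1}$ elements, where $1\le i\le m-1$. Expose its edges to $V_i$. Since $pb^{i-1}\le1$ for large $n$, its number of neighbours in $V_i$ is binomial with mean at least

$$\frac n{2m}\cdot\frac{pb^{i-1}}2\ge2b^i .$$

Except with probability at most $e^{-b/4}$, we can choose a set $\Gamma_i$ of $b^i$ such neighbours.

Unless $m=2$ and $x=x'$, the edges from $x'$ to $\Gamma_{m-1}$ have not been exposed. Their number is binomial with mean $pb^{m-1}$, which is of order $d^m/n=(\log n)^m$. It is at least half its mean except with probability $o(n^{-2})$. Each such edge completes a different walk of length $m$ from $x$ to $x'$. In the excluded case, $A^2(x,x)\ge d/2\ge d^2/n$.

A union bound now shows that all entries of $A^m$ are at least a positive multiple of $d^m/n$, the multiple depending only on $m$. Since $Q\ge A/(2d)$, this is the lower bound in (iii) for $j=m$. Both bounds in (iii) are preserved under left multiplication by $Q$. $\square$

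**The state space.** Let $k\ge2$ be a power of two. It will be a large constant, independent of $n$. Put

$$K=k^2,\qquad\delta=k^{-4},\qquad k_j=k^{4^j}\quad(j\ge0),$$

and let $E_j$ be a field with $k_j$ elements. Let $r$ be the least integer with $k_r\ge k^4\log_2n$. A state consists of

- a site $x\in V$;
- a *clock* $c\in\{1,\dots,2K+1\}$;
- *tags* $y^{(j)}\in E_j\times E_j\times E_{j-1}$, for $1\le j\le r$.

For large $n$ we have $k_r\le(k^4\log_2n)^4$. So, for fixed $k$, we have $r=o(\log n)$, and the number of states with a given site is

$$M=(2K+1)\prod_{j=1}^rk_j^2k_{j-1}\le(2K+1)k_r^3=O\big((\log n)^{12}\big).\tag{6}$$

A state determines a polynomial $g_j$ over $E_j$ for each $0\le j\le r$.

- The coefficients of $g_r$ are the binary digits of $x$, so its degree is at most $\log_2n$.
- For $j<r$, the polynomial $g_j$ has degree at most 8. Its constant term is the third coordinate of $y^{(j+1)}$. Its other eight coefficients encode the first two coordinates of $y^{(j+1)}$, through a fixed bijection $E_{j+1}^2\to E_j^8$.

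Thus $g_r$ determines $x$, and $g_j$ determines $y^{(j+1)}$ for $j<r$.

**The transitions.** Draw independent uniform variables $U_j\in E_j$ for $0\le j\le r$ and $W_j\in E_{j-1}$ for $1\le j\le r$. Independently, declare the step *forced* with probability $\delta$. Using the polynomials of the current state, replace each tag $y^{(j)}$ by

$$(U_j,\ g_j(U_j),\ W_j).\tag{7}$$

There is one exception: on a forced step, the middle coordinate of the new $y^{(r)}$ is set to $0$.

Fix a bijection $\iota:E_0^2\to\{1,\dots,K\}$. The site and clock change as follows.

(a) On a forced step, the site jumps and the clock becomes $2K+1$.

(b) On an unforced step with $c=1$, the site jumps and the clock becomes $K+\iota(U_0,g_0(U_0))$.

(c) On an unforced step with $c>1$, the site is unchanged and the clock becomes $c-1$.

At a jump, the new site is drawn from $Q(x,\cdot)$ independently of the other variables.

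Each tag is a short random fingerprint of the tag above it. A difference between two sites is thereby passed down to the clock, which takes only boundedly many values. Shortening labels repeatedly while keeping them distinct is the colour reduction idea of Cole and Vishkin [4] and Linial [15], who also uses polynomials. The variables $W_j$ are included so that the tags nevertheless forget their initial values in two forced steps.

**Lemma 4.2** *This chain satisfies (1) with $\beta=\delta^m/a$, for a measure $\varphi$ under which the site is uniform.*

**Proof** Condition on $m$ consecutive forced steps. The final clock is $2K+1$. The final site has law $Q^m(x,\cdot)$ and is independent of the tags, because no tag update uses the site.

The final top tag is $(U_r,0,W_r)$. For $j<r$, the middle coordinate of the final $y^{(j)}$ is the sum of two terms. One is the variable $W_{j+1}$ drawn at the penultimate step. The other involves none of the $W$ variables drawn at that step. These middle coordinates are therefore independent and uniform, conditionally on all the other variables drawn. So the joint law of the final tags does not depend on the initial state. Lemma 4.1(iii) completes the proof. $\square$

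From now on $\mathsf X$ is the set of states reachable from the support of $\varphi$, and $P$ is the restriction of the chain to this set. Every state leads to every point of that support in exactly $m$ steps, and also in exactly $m+1$ steps. So $P$ is irreducible and aperiodic. Every site occurs in $\mathsf X$, and hence $N=|\mathsf X|$ satisfies

$$n\le N\le nM.\tag{8}$$

We record three facts for later use.

1. There is at least one jump in any $2K+1$ consecutive steps.
2. The clock equals 1 at most once in any $K$ consecutive times.
3. The old and new states determine whether the step was forced and whether it was a jump. They also determine $U_1,\dots,U_r$, and $U_0$ in case (b). These quantities are therefore defined along each trajectory in *any* representation of $P$, and have the conditional laws given above.

## 5 Lower bounds for vertical coupling times

**Theorem 5.1** *Let $m\ge2$ and $0<\varepsilon<1/2$. There is a constant $\beta=\beta(m,\varepsilon)>0$ with the following property. For arbitrarily large $N$ there is an irreducible aperiodic chain on $N$ states, satisfying (1), such that in every representation*

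$$\mathsf P\big(T\le N^{1-1/m-\varepsilon}\big)\le N^{-\varepsilon/3}.$$

*Consequently, for each $m\ge2$, the bound (2) fails if $1-1/m$ is replaced by any smaller exponent, whatever the function $C(m,\beta)$.*

Fix any representation of the chain of Section 4. Let $X_0,X_0'$ be independent and uniform on $\mathsf X$, and independent of the maps. Put $X_{t+1}=F_t(X_t)$ and $X'_{t+1}=F_t(X'_t)$. We write $x_t,c_t,y_t^{(j)}$ for the components of $X_t$, with primes for the second copy.

Let $\mathcal F_t$ be generated by $X_0,X_0',F_0,\dots,F_{t-1}$. Given $\mathcal F_t$, each copy separately moves according to $P$. Set

$$\sigma=\min\{t\ge0:x_t=x_t'\}.$$

By (4), $\mathsf P(T\le t)\le\mathsf P(\sigma\le t)$.

The proof has three parts. From a uniform start the sites are unlikely to meet soon. A stretch of time with no simultaneous jumps gives, in effect, a fresh uniform start. Finally, such stretches are frequent. Throughout, $n$ is large in terms of $m$ and $k$, and no estimate depends on the representation. We put $z=2a\ge2$.

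**Lemma 5.2** *For integers $u\ge1$ and $0\le t\le uK$,*

$$\mathsf P(x_t=x'_t)\le p_u:=2(e/k^2)^u+72(2u+1)(uK+1)(ez^2)^u\,\frac dn .$$

**Proof** Let $J_t,J'_t$ be the numbers of jumps made by the two copies before time $t$. Define random subprobability vectors on $V$ by

$$\nu_{t,j}(x)=\mathsf P(x_t=x,\ J_t=j\mid F_0,\dots,F_{t-1}).$$

Define $\nu^\circ_{t,j}$ in the same way, with the further requirement $c_t=1$. Given the maps, the two trajectories are independent and identically distributed. Therefore

$$h_t(j):=\mathsf E\|\nu_{t,j}\|^2=\mathsf P(x_t=x'_t,\ J_t=J'_t=j).$$

Likewise $h_t^\circ(j):=\mathsf E\|\nu^\circ_{t,j}\|^2$ is the probability of this event together with $c_t=c'_t=1$. Quantities with index $j=-1$ are zero.

We split $h_{t+1}(j)$ according to which copies jump at step $t$.

*Neither copy jumps.* A copy with clock 1 must jump, so this case contributes at most $h_t(j)-h_t^\circ(j)$.

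*Both copies jump.* Let $b$ be the conditional probability that the first copy jumps, so that $b=1$ if $c_t=1$ and $b=\delta$ otherwise. Define $b'$ similarly. By Lemma 4.1(i), the conditional probability that both jump to $v$ is at most

$$\min\{bQ(x_t,v),b'Q(x'_t,v)\}\le\big(\delta+\mathbf 1\{c_t=c'_t=1\}\big)\,2d\,Q(x_t,v)Q(x'_t,v).$$

Sum over $v$, and use conditional independence and Lemma 4.1(ii). The contribution is at most

$$2d\,\mathsf E\big[\delta\|\nu_{t,j-1}Q\|^2+\|\nu^\circ_{t,j-1}Q\|^2\big]\le\frac{32d}n+z\delta h_t(j-1)+zh_t^\circ(j-1).$$

*Exactly one copy jumps.* Again by Lemma 4.1(ii), this contributes at most

$$2\,\mathsf E\langle\nu_{t,j-1}Q,\nu_{t,j}\rangle\le\frac4n+\frac a{\sqrt d}\{h_t(j-1)+h_t(j)\}.$$

Put $\Phi_t=\sum_{j\ge0}z^{-j}h_t(j)$. Multiply the three bounds by $z^{-j}$ and sum over $j$. The terms in $h_t^\circ$ cancel. For large $n$ we have $2a/\sqrt d\le\delta$, and so

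$$\Phi_{t+1}\le(1+2\delta)\Phi_t+72d/n .$$

Also $\Phi_0\le M/n\le d/n$, by (6) and (8). Since $2\delta K\le1$, it follows that for $t\le uK$

$$\Phi_t\le72(uK+1)e^u\,d/n.$$

By the Cauchy–Schwarz inequality,

$$\mathsf P(x_t=x'_t,\ J_t\le2u,\ J'_t\le2u)=\mathsf E\Big\|\sum_{j=0}^{2u}\nu_{t,j}\Big\|^2\le(2u+1)z^{2u}\Phi_t .$$

Finally, each copy makes at most $u$ unforced jumps before time $t$. Its number of forced jumps is binomial with mean at most $u/k^2$. Hence $\mathsf P(J_t>2u)\le(e/k^2)^u$, and the same holds for $J'_t$. $\square$

The important feature of this bound is that the growth factor $ez^2$ per $K$ steps does not depend on $k$.

Call a step at which both copies jump a *double jump*. A *window* is a run of $w=6mK$ consecutive steps. It is *clean* if it contains no double jump.

**Lemma 5.3** *For $s\ge0$ and $\zeta,\zeta'\in\mathsf X$,*

$$\mathsf P\big(\text{the window starting at }s\text{ is clean},\ X_{s+w}=\zeta,\ X'_{s+w}=\zeta'\big)\le\frac{3^wa^2M^2}{N^2}.$$

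**Proof** Condition on $\mathcal F_s$. Fix a pattern which specifies, for each step of the window, whether the first copy alone jumps, the second alone jumps, or neither jumps. There are $3^w$ patterns.

Let $\mu_i(x,x')$ be the probability that the pattern is followed for $i$ steps and the sites are then $(x,x')$. If the pattern next calls for the first copy alone to jump, then

$$\mu_{i+1}(v,x')\le\sum_x\mu_i(x,x')Q(x,v).$$

This holds because the conditional probability that a copy at site $x$ jumps to $v$ is at most $Q(x,v)$. The symmetric bound holds for the second copy. If neither is to jump, then $\mu_{i+1}\le\mu_i$.

So a pattern in which the copies jump $j$ and $j'$ times satisfies

$$\mu_w(v,v')\le Q^j(x_s,v)\,Q^{j'}(x'_s,v').$$

Only patterns with $j,j'\ge2m$ can occur. For these, Lemma 4.1(iii) bounds the right side by $a^2/n^2$. Sum over the patterns and use (8). $\square$

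**Lemma 5.4** *Suppose that $k\ge2300m$. Let $\ell$ and $t$ be integers with $\ell w\ge2K+1+r$ and $t\ge2\ell w$. The probability that $\sigma\ge t$ and that at least $\ell$ of the steps $t-\ell w,\dots,t-1$ are double jumps is at most*

$$2(2300m/k)^{\ell/4}.$$

**Proof** We trace each double jump back to an unlikely coincidence, of which there are two kinds.

Let $A_i$ be the indicator of the event that step $i$ is forced for at least one copy, or that

$$\min\{c_i,c'_i\}=1,\qquad(c_i,y_i^{(1)})\ne(c'_i,y_i'^{(1)}),\qquad c_{i+1}=c'_{i+1}.\tag{9}$$

For $1\le j\le r$, let $R_{i,j}$ be the indicator that the polynomials $g_j,g'_j$ of the two copies at time $i$ are different but agree at $U_j$. Here $U_j$ is the variable of the *first* copy at step $i$.

Put $\Sigma_A=\sum_iA_i$ and $\Sigma_R=\sum_{i,j}R_{i,j}$, where $t-2\ell w\le i<t$. We claim that on the event in the lemma

$$\ell\le3\Sigma_A+\Sigma_R.\tag{10}$$

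Consider a double jump at a step $i\in[t-\ell w,t-1]$. If $A_i=1$, charge the double jump to $A_i$. Otherwise neither copy is forced, so $c_i=c'_i=1$.

Let $s$ be the last step before $i$ at which either copy jumps. Then $s\ge i-2K-1$, so $s-r\ge t-2\ell w\ge0$. Both clocks count down between times $s+1$ and $i$, and hence $c_{s+1}=c'_{s+1}$. If $A_s=1$, charge the double jump to $A_s$. Otherwise step $s$ is unforced for both copies, so one of the clocks at time $s$ equals 1. Since (9) fails at $s$, we must have $y_s^{(1)}=y_s'^{(1)}$.

Now let $j\le r$ be the largest index such that, for every $l\le j$, the two tags of level $l$ agree at time $s+1-l$. At time $s-j$ we have $g_j\ne g'_j$. For $j<r$ this follows from the maximality of $j$. For $j=r$ it holds because $\sigma\ge t$, so the sites differ. Yet step $s-j$ produces equal tags at level $j$. By (7), either $R_{s-j,j}=1$, or else $j=r$ and that step is forced for some copy, in which case $A_{s-r}=1$. Charge the double jump to one of these variables which equals 1.

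The step $s$ determines $i$, since $i$ is the next step at which a jump occurs. Thus each $R$ variable is charged at most once. Each $A$ variable is charged at most three times, once in each of the roles $A_i$, $A_s$ and $A_{s-r}$. This proves (10).

We next bound the conditional probabilities of the coincidences. Consider the event that (9) holds and neither copy is forced.

- If exactly one clock equals 1, the new value of that clock must equal a number determined by $\mathcal F_i$. This fixes $U_0$ for that copy, and so has probability at most $1/k$.
- If both clocks equal 1, then $g_0\ne g'_0$, and the first copy's $U_0$ must be a root of $g_0-g'_0$. This has probability at most $8/k$.

Therefore

$$\mathsf E[A_i\mid\mathcal F_i]\le2\delta+\frac8k\big(\mathbf 1\{c_i=1\}+\mathbf 1\{c'_i=1\}\big).$$

Given $\mathcal F_i$, the variables $R_{i,1},\dots,R_{i,r}$ are independent, since they depend on different $U$ variables of the same copy. Counting roots gives

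$$\sum_{j=1}^r\mathsf E[R_{i,j}\mid\mathcal F_i]\le\sum_{j=1}^{r-1}\frac8{k_j}+\frac{\log_2n}{k_r}\le\frac{17}{k^4}.$$

The range of $i$ has length $2\ell w=12m\ell K$, and each clock equals 1 at most $12m\ell$ times in it. Take either $Y_i=A_i$ for all $i$, or $Y_i=\sum_jR_{i,j}$ for all $i$. In both cases, almost surely,

$$\sum_i\mathsf E[Y_i\mid\mathcal F_i]\le\Lambda:=204m\ell/k .$$

In both cases also, for $\lambda\ge1$,

$$\mathsf E[\lambda^{Y_i}\mid\mathcal F_i]\le\exp\{(\lambda-1)\mathsf E[Y_i\mid\mathcal F_i]\}.$$

The associated exponential supermartingale gives $\mathsf E[\lambda^{\sum_iY_i}]\le e^{\lambda\Lambda}$. Choose $\lambda=\ell/(4\Lambda)=k/(816m)$. Then

$$\mathsf P\Big(\sum_iY_i\ge\ell/4\Big)\le(e/\lambda)^{\ell/4}\le(2300m/k)^{\ell/4}.$$

By (10), at least one of $\Sigma_A,\Sigma_R$ is at least $\ell/4$ on the event in the lemma. $\square$

**Proof of Theorem 5.1** Put

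$$\eta=\frac{\varepsilon}{24m\log(ez^2)},$$

and let $k$ be the least power of two with $k\ge2300me^{4/\eta}$. This is possible because $z$ depends only on $m$. By Lemma 4.2, (1) holds with $\beta=k^{-4m}/a$, which depends only on $m$ and $\varepsilon$.

Let $\ell=\lceil\eta\log n\rceil$ and $u=12m\ell$, so that $uK=2\ell w$. For large $n$ we have $\ell w\ge2K+1+r$. Our choices give

$$(e/k^2)^u\le(2300m/k)^{\ell/4}\le1/n,\qquad(ez^2)^u=O(n^{\varepsilon/2}).$$

Hence $p_u\le n^{-1+1/m+\varepsilon/2+o(1)}$.

For $t\le2\ell w$, Lemma 5.2 gives $\mathsf P(\sigma=t)\le p_u$.

For $t>2\ell w$, divide the steps $t-\ell w,\dots,t-1$ into $\ell$ windows. By Lemma 5.4, the probability that $\sigma=t$ and none of these windows is clean is at most $2/n$.

Now fix one of the windows. By Lemma 5.3, the law of the pair at its end, restricted to the event that it is clean, is at most $3^wa^2M^2$ times the uniform law on $\mathsf X^2$. The later maps are independent of the past, and fewer than $uK$ steps remain until time $t$. By Lemma 5.2,

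$$\mathsf P(\text{this window is clean},\ x_t=x'_t)\le3^wa^2M^2p_u .$$

Combining these bounds, and recalling that $w$ is constant, we have for every $t\ge0$

$$\mathsf P(\sigma=t)\le\frac2n+\ell\,3^wa^2M^2p_u\le n^{-1+1/m+\varepsilon/2+o(1)}.$$

This is uniform in $t$ and in the representation. By (6) and (8), $N=n^{1+o(1)}$. Summing over $t\le N^{1-1/m-\varepsilon}$ gives

$$\mathsf P\big(T\le N^{1-1/m-\varepsilon}\big)\le N^{-\varepsilon/2+o(1)},$$

which is at most $N^{-\varepsilon/3}$ for large $n$. In particular $\mathsf E[T]\ge\frac12N^{1-1/m-\varepsilon}$ for large $n$. Since $\varepsilon$ may be arbitrarily small, the last assertion of the theorem follows. $\square$

## 6 Pairwise and vertical coupling times

A *Markovian coupling* is a Markov chain on $\mathsf X^2$ in which, given the current pair, each coordinate moves according to $P$. Every representation induces one. A lower bound for all Markovian couplings, as in [13], is therefore also a lower bound for CFTP.

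Connor and Kendall [5] remark that coalescence from many starting states may be expected to be slower than pairwise coupling. Our chains show that, for one-step random maps, the gap can be a power of $N$ even after both kinds of coupling have been optimized.

**Theorem 6.1** *For $m\ge4$, the chains constructed for Theorem 5.1 have a Markovian coupling whose mean meeting time from every pair of states is at most $N^{\lceil m/2\rceil/m+o(1)}$.*

*In particular, for every $\varepsilon\in(0,1/2)$ there is a sequence of chains with $N\to\infty$ and bounded mixing time for which*

*(i) some Markovian coupling meets in mean time at most $N^{1/2+o(1)}$ from every pair of states;*

*(ii) $\mathsf P(T>N^{1-\varepsilon})\to1$, uniformly over all representations.*

**Proof** Let $j=\lceil m/2\rceil\ge2$. Call a transition *plain* if it arises from a forced step in which $U_1,\dots,U_r,W_1,\dots,W_r$ are all zero. Every plain transition has probability at least $\gamma=\delta/(2dM)$. After two plain transitions, all the tags are zero and the clock is $2K+1$.

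By Lemma 4.1(i) and (iii), any two sites lead by $Q$-paths of length $j$ to a common site. Thus any two states lead to a common state by $j$ plain transitions each.

For each pair of distinct states, choose two plain paths of equal length to a common state, with this length as small as possible. Couple the next step so that both first transitions occur with probability $\gamma$, and otherwise use the two normalized remainders independently. Equal states move together. From any pair, the copies then meet within $j$ steps with probability at least $\gamma^j$. The mean meeting time is at most $j\gamma^{-j}=N^{j/m+o(1)}$.

For the second statement, take an even $m\ge4$ with $1/m\le\varepsilon/2$, and apply Theorem 5.1 with $\varepsilon/2$. The mixing times are bounded by (5). $\square$

We end by noting what remains open. Theorems 3.1 and 5.1 identify $1-1/m$ as the least exponent that is valid for all $\beta>0$. For $m=2$ and $\beta\le3/4$, Example 2 shows that the worst case is exactly of order $\sqrt N$. For $m\ge3$, our examples have $\log(1/\beta)$ of order $1/\varepsilon$. We have not determined the exact worst-case order for $m\ge3$ at a single fixed value of $\beta$.
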